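# An Entropy Threshold in Tuning the Learning Rate in Q-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**
This paper asks how the long-run reward of ε-greedy Q-learning depends on a constant learning rate α. For bandits with finitely many outcomes we find a sharp phase transition. With two arms of entropies H₁ and H₂, and almost any reward values, the reward is an absolutely continuous function of α below 1 − exp(−H₁ − H₂). Above this rate its derivative vanishes almost everywhere, although it can be strictly increasing. The theorem extends to any number of arms, and the threshold does not depend on ε. We apply it to Osei Bonsu's Nash equation, α² = average reward. For almost every bandit with rewards in (0,1), the equation has a finite, nonzero number of solutions. In an explicit open set of bandits, the solutions generically form a Cantor set inside the proposed stability range.

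## 1 - Introduction

The learning rate of Q-learning is usually chosen by plotting performance against α and reading off a good value. This practice presumes that the plotted curve is reasonably regular. The update of Watkins and Dayan (1992),

$$Q(s,a)\leftarrow(1-\alpha)Q(s,a)+\alpha\big[R+\gamma\max_{a'}Q(s',a')\big],$$

is smooth in α. The greedy choice of action, however, is discontinuous in Q, and it decides which data the learner sees next.

Osei Bonsu (2024) introduces two metrics: the mean squared change $m_1(\alpha)$ of the Q-values and the mean reward $m_2(\alpha)$. Taking both to be differentiable, he proposes the equilibrium condition $\alpha^2=m_2(\alpha)$ and the stability range $1/\sqrt2<\alpha<\sqrt3/2$. His simulation does not feed α back into the rewards. We ask what these metrics look like when the learner earns its own rewards, and how many equilibria there are.

Amortila et al. (2020) and Zhang and Xie (2024) construct stationary laws for constant-rate Q-learning, under synchronous sampling and under a fixed behaviour policy respectively. Meyn (2023) points to discontinuity as an obstacle in the ε-greedy case, and the on-policy bounds of Nanda and Chen (2025) and Singh et al. (2026) use smoothed policies. The influence of α on choice frequencies is known from work on learned risk aversion (Denrell & March, 2001; Niv et al., 2002; Denrell, 2007).

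The closest regularity results come from fractal geometry. Kloeckner (2019), Alves and Bahsoun (2026) and Fu (2026) study how Bernoulli convolutions respond to their contraction ratio, and Fu finds a differentiability transition for Weierstrass observables. In those works the digits are independent and the observables are continuous. Bárány et al. (2022) prove typical absolute continuity of parameter-dependent measures, assuming Hölder potentials and transversality. In our problem both the observable and the sampling probabilities are discontinuous, so these results do not apply.

We bound the response to α by the frequency of near ties between Q-values, and analyse that frequency one scale at a time. Freezing the parameter at each scale follows Bárány et al. (2022), and our projection estimate adapts the method of Peres and Schlag (2000). The main new step, Lemma 4, shows that freezing is possible under the discontinuous greedy rule.

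## 2 - Key Definitions

1. Bandit:
   - Episodes have one step, so γ plays no role. There are $K\ge2$ arms. Arm $a$ has a finite outcome set $I_a$, fixed probabilities $p_a(i)>0$, and entropy $H_a=-\sum_i p_a(i)\log p_a(i)$.

2. Reward Vector (r):
   - Outcome $i$ of arm $a$ pays $r_a(i)$. Thus $r\in\mathbb R^d$ with $d=\sum_a|I_a|$. Arm $a$ has mean $\bar r_a$ and variance $\sigma_a^2$. The basis vectors are $e_{a,i}$, and $\mathbf 1_a=\sum_i e_{a,i}$, $\mathbf 1=\sum_a\mathbf 1_a$.
   - $\mathcal R$ is the set of $r$ for which no two arms pay the same constant. $\mathcal R_0\subset\mathcal R$ is the set of $r$ with distinct coordinates. Both are open and have full Lebesgue measure.

3. Learner:
   - Fix $\varepsilon\in(0,1)$. For $\alpha\in(0,1)$ write $\lambda=1-\alpha$ and $\theta=(\alpha,r)$.
   - Let $U_0,U_1,\dots$ be independent, each equal to $0$ with probability $1-\varepsilon$ and otherwise uniform on the arms. The action $A_t$ is $U_t$ if $U_t\ne0$, and otherwise the least maximizer of $Q_t$.
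   - After receiving $R$, the learner replaces $Q_t(A_t)$ by $\lambda Q_t(A_t)+\alpha R$. The number of pulls of $a$ before time $t$ is $N_a(t)$.

4. Stationary Start:
   - Let $\xi_{a,n}$, $n\in\mathbb Z$, be independent with laws $p_a$. The $n$-th pull of $a$ reveals $\xi_{a,n}$. Put
   $$w_a(n)=\alpha\sum_{k\ge0}\lambda^k e_{a,\xi_{a,n-k}},\qquad Y_a(n)=\langle r,w_a(n)\rangle .$$
   - The stationary start is $Q_0(a)=Y_a(0)$. It gives $Q_t(a)=Y_a(N_a(t))$ for all $t$, and we use it unless another start is specified.

5. Metrics and Nash Rates:
   - The frequency of arm $a$ is $f_a=\lim_T N_a(T)/T$, and $f=(f_a)$. The metric $m_1$ is the long-run average of $|Q_{t+1}-Q_t|^2$, and $m_2$ is the long-run average reward.
   - A Nash rate is a solution $\alpha\in(0,1)$ of $\alpha^2=m_2(\alpha,r)$.

6. Critical Rates:
   - Distinct arms $a,b$ overlap if the intervals $[\min r_a,\max r_a]$ and $[\min r_b,\max r_b]$ meet. Put
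   $$\alpha_{ab}=1-e^{-H_a-H_b}.$$
   - Let $\alpha_-$ and $\alpha_+$ be the least and greatest $\alpha_{ab}$ over overlapping pairs. If there are none, set $\alpha_-=1$ and $\alpha_+=0$.

7. Constants:
   - Positive constants $C,c,\kappa$ may change between lines. Unless stated otherwise, they are uniform for θ in a compact subset of $(0,1)\times\mathcal R$ and for $Q_0\in[-M,M]^K$, where $M$ also bounds the rewards.

## 3 - Theorem 1: The metrics exist and are continuous

*For every $\theta\in(0,1)\times\mathcal R$, the frequencies exist almost surely, are nonrandom, and do not depend on $Q_0$. They are locally Hölder continuous in θ, and*

$$m_1=\frac{2\alpha^2}{2-\alpha}\sum_a f_a\sigma_a^2,\qquad m_2=\sum_a f_a\bar r_a. \qquad\text{Eqn(1)}$$

*If all rewards lie in $(0,1)$, a Nash rate exists.*

**Lemma 1:** Locally uniformly where $r_a$ is nonconstant, $\sup_x P(|Y_a(0)-x|\le h)\le Ch^\kappa$. Hence, on $\mathcal R$, we have $P(|Y_a(n)-Y_b(n')|\le h)\le Ch^\kappa$ for $a\ne b$.

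Proof: Call the supremum $\Phi(h)$. Let $\ell=\max r_a-\min r_a$ and $p=\min p_a$, and choose $L$ with $\lambda^L\le1/4$. The values of $Y_a(0)$ after $L$ maximal rewards are at least $\ell/2$ above those after $L$ minimal rewards. For $h<\ell/4$, an interval of length $2h$ misses one of these two sets. Conditioning on the last $L$ outcomes gives $\Phi(h)\le(1-p^L)\Phi(\lambda^{-L}h)$, and iteration proves the first claim.

For the second, if one arm is nonconstant, condition on the other. Near a point where the two arms pay different constants, the probability is zero for small $h$. ∎

**Lemma 2:** Run two learners with the same θ and the same $U_t$, from arbitrary starts. Give them the same outcome whenever they pull the same arm, and independent outcomes otherwise. The time τ from which their actions agree forever satisfies $Ee^{c\tau}\le C$.

Proof: Let $S$ be the first time the actions differ. Until then we may use the same variables ξ for both learners.

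Call $t$ balanced if every arm occurs at least $\varepsilon t/2K$ times among $U_0,\dots,U_{t-1}$. This fails with probability at most $Ce^{-ct}$. Let $F_t$ be the event that
$$|Y_a(n)-Y_b(n')|\le4M\lambda^{\varepsilon t/2K}\quad\text{for some }a\ne b\text{ and }0\le n,n'\le t.$$
Lemma 1 and a union bound give $P(F_t)\le Ce^{-ct}$. For $t\le S$, each learner's value for $a$ is within $2M\lambda^{N_a(t)}$ of $Y_a(N_a(t))$. So if $S=t$ and $t$ is balanced, then $F_t$ occurs. Thus $P(S=t)\le Ce^{-ct}$.

Choose $L$ so that $\sum_{t\ge L}P(F_t)$ and $\sum_{t\ge L}P(t\text{ is unbalanced})$ are both at most $1/2$. With probability $\varepsilon^L$, the first $L$ steps are all exploratory. Conditioning on this stochastically increases the exploration counts. The events $F_t$ are independent of $(U_t)$. Therefore $P(S=\infty)\ge\delta:=\varepsilon^L/4$.

For small $c$ it follows that $E[e^{c(S+1)};S<\infty]\le1-\delta/2$, uniformly in the starts. Restarting after each disagreement gives $Ee^{c\tau}\le\sum_{k\ge0}(1-\delta/2)^k$. ∎

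We record three consequences. First, $V_T(q)=E[N_a(T)\mid Q_0=q]$ satisfies

$$|V_T(q)-V_T(q')|\le E\tau\le C. \qquad\text{Eqn(2)}$$

Second, after time τ each pull of an arm multiplies the difference between the learners' values for that arm by λ. So with probability at least $1-Ce^{-ct}$, they have the same $A_{t-1}$ and their vectors $Q_t$ are within $Ce^{-ct}$. For a bounded Lipschitz function ζ and $a\ne b$, put
$$z_t^{ab}(\zeta)=E\big[\zeta(Q_t(a)-Q_t(b));\ A_{t-1}=a\big].$$
Comparing the starts $Q_0$ and $Q_{t'-t}$ for $t'>t$ shows that this sequence is Cauchy. Its limit $z^{ab}(\zeta)$ does not depend on the start, and

$$|z_t^{ab}(\zeta)-z^{ab}(\zeta)|\le C(\|\zeta\|_\infty+\operatorname{Lip}\zeta)\,e^{-ct}. \qquad\text{Eqn(3)}$$

Fix a smooth $\varphi\ge0$ equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Put $\varphi_j(x)=2^j\varphi(2^jx)$, and define the *tie density*
$$u_j^{ab}(\theta)=z^{ab}(\varphi_j).$$
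Let $t_j$ be a fixed integer multiple of $j$, so large that at $t=t_j$ the error in Eqn(3) is $O(2^{-j})$ for $\varphi_j$ and $\varphi_{j+1}$.

Third, for $n\in\mathbb Z^K$ put $W(n)=w_a(n_a)-w_b(n_b)$. Its law ν does not depend on $n$ or $r$. A union bound over the two counts gives, for every Borel set $\mathcal E$,

$$P\big(W(N(t))\in\mathcal E\big)\le(t+1)^2\,\nu(\mathcal E). \qquad\text{Eqn(4)}$$

Taking $t=t_j$, we obtain

$$u_j^{ab}\le Cj^2\,2^j\,\nu\{w:|\langle r,w\rangle|\le2^{1-j}\}+C2^{-j}. \qquad\text{Eqn(5)}$$

**Lemma 3:** There is $c_0>0$ such that, for large $j$ and $|\theta'-\theta|\le c_02^{-j}$,
$$|f(\theta')-f(\theta)|\le C2^{-j}\sum_{a\ne b,\ |I_a|\ge2}u_j^{ab}(\theta),$$
where for now $f_a$ denotes $z^{ab}(1)=\lim_t P(A_t=a)$.

Proof: Run the θ-learner. Let $Q'_t$ be the values computed from its actions and outcomes using θ′. Since $Y_a(n)$ is uniformly Lipschitz in θ, a small $c_0$ ensures $\|Q_t-Q'_t\|_\infty\le2^{-j-1}$.

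Let $V'_T$ be the expected number of pulls of a fixed arm $k$ by the θ′-learner. The performance difference identity (Kakade & Langford, 2002) is the telescoping sum
$$EN_k(T)-EV'_T(Q'_0)=\sum_{t<T}E\big[1_{\{A_t=k\}}+V'_{T-t-1}(Q'_{t+1})-V'_{T-t}(Q'_t)\big].$$
Given the past, a summand has mean zero if $Q_t$ and $Q'_t$ have the same greedy arm. Otherwise its mean is bounded, by Eqn(2), and some pair satisfies $|Q_t(a)-Q_t(b)|\le2^{-j}$. For large $j$, this pair contains an arm with at least two outcomes.

The difference $Q_t(a)-Q_t(b)$ changes only when such a member of the pair is pulled. The conditional mean wait for that pull is at most $K/\varepsilon$. Hence
$$\sum_{t<T}P\big(|Q_t(a)-Q_t(b)|\le2^{-j}\big)\le\frac K\varepsilon\Big(1+2^{-j}\sum_{t=1}^{T}\big(z_t^{ab}(\varphi_j)+z_t^{ba}(\varphi_j)\big)\Big),$$
where a term is omitted if its first arm has only one outcome. Divide by $T$ and let $T\to\infty$. ∎

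**Proof of Theorem 1:** By Eqn(2), the martingale $N_a(t)+V_{T-t}(Q_t)$, $0\le t\le T$, has bounded increments. Azuma's inequality and the Borel–Cantelli lemma give $N_a(T)/T\to f_a$ almost surely.

The ergodic theorem, applied along each arm's own pulls, gives Eqn(1), since $\operatorname{Var}Y_a(0)=\alpha\sigma_a^2/(2-\alpha)$. Lemmas 1 and 3 and Eqn(5) give $|f(\theta')-f(\theta)|\le Cj^22^{-\kappa j}$ when $|\theta'-\theta|\le c_02^{-j}$. This proves Hölder continuity.

Finally, $\alpha^2-m_2$ is nonpositive at $\sqrt{\min r}$ and nonnegative at $\sqrt{\max r}$, so it has a zero. Q.E.D.

## 4 - Theorem 2: There is a phase transition in α

*For Lebesgue-almost every $r$, the functions $\alpha\mapsto f_a(\alpha,r)$ and $\alpha\mapsto m_2(\alpha,r)$*

*(i) have locally bounded variation on $(0,1)$;*

*(ii) are locally absolutely continuous on $(0,\alpha_-)$;*

*(iii) have derivative zero almost everywhere on $(\alpha_+,1)$.*

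By Eqn(1), the same holds for $(2-\alpha)m_1/\alpha^2$. If some pair overlaps, then $\alpha_-=\alpha_+$ when $K=2$, and also for any $K$ when the arms have equal entropy.

### 4.1 - Setup

We use two published results. Let $x_1,\dots,x_k$ be distinct reals with positive probabilities $p_i$ of entropy $H$. Let $\mu_\lambda$ be the law of $\sum_{n\ge0}\lambda^nX_n$, where the $X_n$ are independent with this distribution. For almost every $\lambda\in(0,1)$ the following hold.

**(A)** If $H>\log(1/\lambda)$, then $\mu_\lambda$ is absolutely continuous (Shmerkin, 2014, Theorem 1.2).

**(B)** For every $q>1$, with the sum taken over dyadic intervals $I$ of length $2^{-n}$,
$$\lim_{n\to\infty}\frac{\log\sum_I\mu_\lambda(I)^q}{(q-1)\log2^{-n}}=\min\Big\{1,\frac{\log\sum_ip_i^q}{(q-1)\log\lambda}\Big\}.$$
This is Shmerkin (2019, Theorem 6.2). Its exponential separation hypothesis holds for almost every λ by Hochman (2014).

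Fix a compact interval $J\subset(0,1)$ and a closed ball $B\subset\mathcal R_0$. Take a slightly larger closed ball $B'\subset\mathcal R_0$ and a smooth $\chi\ge0$, supported in $B'$ and equal to $1$ on $B$. Fix $a\ne b$ with $|I_a|\ge2$, and write $u_j=u_j^{ab}$, $h=2^{-j}$ and $t=t_j$.

The support of ν is bounded, and each of its points satisfies $\langle\mathbf 1_a,w\rangle=1$. Hence

$$\operatorname{Leb}\{r\in B':|\langle r,w\rangle|\le\delta\}\le C\delta. \qquad\text{Eqn(6)}$$

The function $\psi_j=\varphi_{j+1}-\varphi_j$ has integral zero. It equals $\frac{d}{dx}\Psi(x/h)$ for a fixed smooth Ψ supported in $[-2,2]$.

We now separate the rewards $r'$ that drive the learner from the rewards $r$ used to measure ties. For fixed α, put
$$D_j(r',r)=E\big[\psi_j\big(\langle r,W(N^{r'}(t))\rangle\big);\ A^{r'}_{t-1}=a\big].$$
By Eqn(3), $u_{j+1}(r)-u_j(r)=D_j(r,r)+O(h)$.

### 4.2 - Estimates for the Tie Density

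**Lemma 4:** Let $h\le s\le1$. Then $\sup_{|r'-r|\le s}|D_j(r',r)-D_j(r,r)|$ is bounded by a function of $r$ whose integral over $B'$ is at most $Cj^{2K}s^\kappa$, uniformly for $\alpha\in J$.

Proof: Run the $r$-learner and the $r'$-learner with the same $U$ and ξ. Throughout, $Y$ is evaluated at $r$. The two integrands agree unless the actions differ before time $t$.

At the first disagreement the learners have common counts $n'$, and some distinct arms $a',b'$ satisfy $|Y_{a'}(n'_{a'})-Y_{b'}(n'_{b'})|\le2s$. A learner whose integrand is nonzero pulls $a$ at time $t-1$, so its final counts $n$ have $n_a>n'_a$. The supremum is therefore at most
$$\frac Ch\sum_{\substack{n,n'\in\{0,\dots,t\}^K\\ n_a>n'_a}}\ \sum_{a'\ne b'}P\big(|Y_a(n_a)-Y_b(n_b)|\le2h,\ |Y_{a'}(n'_{a'})-Y_{b'}(n'_{b'})|\le2s\big).$$
It suffices to show that each probability has integral at most $Chs^\kappa$ over $B'$.

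Suppose $\{a',b'\}\ne\{a,b\}$. Adding $\sum_kx_k\mathbf 1_k$ to $r$ shifts the two differences by $x_a-x_b$ and $x_{a'}-x_{b'}$. These linear forms are independent. So for each realization of ξ, the two inequalities hold on a set of $r\in B'$ of measure at most $Chs$.

Suppose $\{a',b'\}=\{a,b\}$. The inequalities force $|Z|\le4s$, where
$$Z=Y_a(n_a)-Y_a(n'_a)-Y_b(n_b)+Y_b(n'_b).$$
Now $Z$ equals $-(1-\lambda^{n_a-n'_a})Y_a(n'_a)$ plus a variable independent of $Y_a(n'_a)$. Since $1-\lambda^{n_a-n'_a}\ge\alpha$, Lemma 1 gives $P(|Z|\le4s)\le Cs^\kappa$. On each line parallel to $\mathbf 1_a$, the variable $Z$ is constant, while the first inequality holds on a segment of length at most $Ch$. Fubini's theorem finishes the proof. ∎

**Lemma 5:** Suppose also $|I_b|\ge2$. For almost every $\alpha<\alpha_{ab}$ there are $C$ and $\eta\in(0,1)$, depending on α, such that
$$\sup_{r'}\int\chi(r)\,|D_j(r',r)|\,dr\le Ch^\eta.$$

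Proof: All constants here may depend on α. Both entropies are positive and $H_a+H_b>\log(1/\lambda)$. So we can choose
$$0<\beta_k<\min\{1,H_k/\log(1/\lambda)\}\quad(k=a,b),\qquad\beta:=\beta_a+\beta_b\in(1,2).$$

*Step 1: small balls have small mass.* Label the outcomes of arm $k$ by distinct integers, and let $\mu_k$ be the corresponding measure in (B). As $q\downarrow1$, the right side of (B) tends to $\min\{1,H_k/\log(1/\lambda)\}$. So for some $q>1$ and $\beta'_k>\beta_k$,
$$\int\mu_k([x-C\delta,x+C\delta])^{q-1}\,d\mu_k(x)\le C'\delta^{(q-1)\beta'_k}.$$
By Markov's inequality, $\mu_k([x-C\delta,x+C\delta])\le\delta^{\beta_k}$ outside a set of $\mu_k$-measure $O(\delta^\kappa)$.

The product $\mu_a\times\mu_b$ is a linear image of ν. Therefore $\nu\{w':|w'-w|\le\delta\}\le\delta^\beta$ for all $w$ outside a set of ν-measure $O(\delta^\kappa)$. Let $\mathcal G$ be the set of $w$ for which this holds at every $\delta=2^{-i}$ with $\lfloor j/2\rfloor\le i\le j$. Then $\nu(\mathcal G^c)\le Ch^{\kappa/2}$.

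*Step 2: a kernel bound.* For $w,w'$ in the support of ν at distance δ, we claim

$$\Gamma(w,w'):=\Big|\int\chi(r)\,\psi_j(\langle r,w\rangle)\,\psi_j(\langle r,w'\rangle)\,dr\Big|\le C\min\{h^{-1},h^2\delta^{-3}\}. \qquad\text{Eqn(7)}$$

The first bound follows from Eqn(6). For the second, $w$ and $w'$ lie in a bounded part of the hyperplane $\langle\mathbf 1_a,\cdot\rangle=1$. So each is at distance at least $c\delta$ from the line spanned by the other. The dual basis $v,v'$ in their span thus has norms at most $C/\delta$, and
$$\psi_j(\langle r,w\rangle)\,\psi_j(\langle r,w'\rangle)=\partial_v\partial_{v'}\big[\Psi(\langle r,w\rangle/h)\,\Psi(\langle r,w'\rangle/h)\big].$$
Inside $B'$, the bracket is supported on a set of measure at most $Ch^2/\delta$. Two integrations by parts prove Eqn(7).

For $w\in\mathcal G$, summing over dyadic annuli gives
$$\int\Gamma(w,w')\,d\nu(w')\le C\Big(h^{\beta-1}+h^2\sum_{i\le j}2^{(3-\beta)i}+h^{1/2}\Big)\le C(h^{\beta-1}+h^{1/2}).$$

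*Step 3: conclusion.* By Eqn(4), $D_j(r',r)=\int\psi_j(\langle r,w\rangle)\,d\nu_{r'}(w)$ for a measure $\nu_{r'}\le Cj^2\nu$ that does not depend on $r$. By Eqn(6), the contribution of $\mathcal G^c$ has $L^1(\chi\,dr)$ norm at most $Cj^2h^{\kappa/2}$. By Step 2, the contribution of $\mathcal G$ has squared $L^2(\chi\,dr)$ norm at most $Cj^4(h^{\beta-1}+h^{1/2})$. The Cauchy–Schwarz inequality completes the proof. ∎

**Lemma 6:**

(i) $\int_Bu_j\,dr\le C$ for all $j$ and all $\alpha\in J$.

(ii) For almost every $\alpha<\alpha_{ab}$, the functions $u_j(\alpha,\cdot)$ are uniformly integrable on $B$.

(iii) For every $\alpha>\alpha_{ab}$, they tend to zero in measure on $B$.

Proof: Let $\rho_s(x)=s^{-d}\rho(x/s)$, where ρ is a smooth probability density supported in the unit ball. Put $v_j(r)=\int\rho_s(r'-r)D_j(r',r)\,dr'$. For $h\le s\le1$, Lemma 4 gives

$$\int\chi\,|u_{j+1}-u_j-v_j|\,dr\le Cj^{2K}s^\kappa+Ch. \qquad\text{Eqn(8)}$$

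(i) For fixed $r'$ and $w$, one integration by parts along $\mathbf 1_a$, together with Eqn(6), gives
$$\Big|\int\chi(r)\rho_s(r'-r)\psi_j(\langle r,w\rangle)\,dr\Big|\le Cs^{-d-1}h.$$
Only a bounded set of $r'$ contributes, so $|\int\chi v_j|\le Cs^{-d-1}h$. Take $s=h^{1/(d+2)}$. Then the numbers $|\int\chi(u_{j+1}-u_j)|$ are summable in $j$, uniformly on $J$.

(ii) If $|I_b|\ge2$, Lemma 5 gives $\int\chi|v_j|\le Cs^{-d}h^\eta$. Take $s=h^{\eta/(2d)}$. By Eqn(8), $\sum_j\|u_{j+1}-u_j\|_{L^1(B)}<\infty$. So $u_j$ converges in $L^1(B)$.

If $|I_b|=1$, the pulls of $a$ before time $T$ are among its first $T$ pulls. Averaging $z_t^{ab}(\varphi_j)$ over $t\le T$ and letting $T\to\infty$ gives
$$0\le u_j\le E\varphi_j(Y_a(0)-r_b).$$
By (A) and Fubini's theorem, for almost every $\alpha<\alpha_{ab}$ the law of $Y_a(0)$ has a density for almost every $r_a$. The right side then converges in $L^1(dr_b)$, and its norm is always $\int\varphi$. By dominated convergence it converges in $L^1(B)$, which gives uniform integrability.

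(iii) Let $n$ be least with $\lambda^n\le h$. Choose $H'$ with $H_a+H_b<H'<\log(1/\lambda)$. The last $n$ outcomes of the two arms determine $W(0)$ to within $Ch$. Call such a pair of words typical if its probability is at least $e^{-nH'}$. There are at most $e^{nH'}$ typical pairs. By Hoeffding's inequality, the others have total probability at most $e^{-cn}$.

Split the probability in Eqn(5) accordingly, and apply Eqn(6). The typical part vanishes outside a set of $r$ of measure at most $Che^{nH'}\to0$. The other part contributes at most $Cj^2e^{-cn}\to0$ in $L^1(B)$. ∎

### 4.3 - Proof of Theorem 2

The set of overlapping pairs is constant on $B$. For all other pairs, $u_j^{ab}=0$ on $J\times B$ when $j$ is large. Put $h_j=c_02^{-j}$ and
$$\Delta_j(\alpha,r)=\frac{f(\alpha+h_j,r)-f(\alpha,r)}{h_j}.$$
Lemma 3 gives $|\Delta_j|\le C\sum u_j^{ab}$, summed over overlapping pairs with $|I_a|\ge2$.

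(i) By Lemma 6(i) and Fatou's lemma, $\liminf_j\int_J|\Delta_j|\,d\alpha<\infty$ for almost every $r\in B$. The function $\Delta_j$ is the derivative of the average of $f$ over $[\alpha,\alpha+h_j]$. These averages converge uniformly to $f$. Since total variation is lower semicontinuous, $f(\cdot,r)$ has bounded variation on $J$.

(ii) Let $J\subset(0,\alpha_-)$. Lemma 6(i), Lemma 6(ii) and dominated convergence give
$$\int_J\sup_j\int_B(u_j^{ab}-L)^+\,dr\,d\alpha\to0\qquad(L\to\infty).$$
So $(\Delta_j)$ is uniformly integrable on $J\times B$. By the Dunford–Pettis theorem, a subsequence converges weakly in $L^1$ to some $\Delta_\infty$. Test against $1_{[x,y]}(\alpha)$ times a bounded function of $r$. For almost every $r$ this yields
$$f(y,r)-f(x,r)=\int_x^y\Delta_\infty(\alpha,r)\,d\alpha$$
for all rational $x<y$ in $J$, and hence for all $x<y$ by continuity.

(iii) Let $J\subset(\alpha_+,1)$. By Lemma 6(iii), $\Delta_j\to0$ in measure on $J\times B$. By part (i), $\Delta_j\to\partial_\alpha f$ almost everywhere. So this derivative vanishes almost everywhere.

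Countably many choices of $J$ and $B$ cover all cases, and Eqn(1) transfers the conclusions to $m_2$. Q.E.D.

## 5 - A Solvable Example

### 5.1 - Setup and Results

Suppose $r_a$ is nonconstant, arm $b$ pays a constant $x$, and all other arms always pay less than both. Put $F(\alpha)=P(Y_a(0)>x)$. Ties have probability zero by Lemma 1.

Given the outcomes, the waits between pulls of $a$ are independent and geometric. Their success probability is $p_+=1-\varepsilon+\varepsilon/K$ when $Y_a(n)>x$, and $p_-=\varepsilon/K$ otherwise. The other $K-2$ arms each have frequency $\varepsilon/K$. The ergodic theorem gives

$$\frac1{f_a}=\frac{F(\alpha)}{p_+}+\frac{1-F(\alpha)}{p_-},\qquad m_2=(\bar r_a-x)f_a+\text{a term independent of }\alpha. \qquad\text{Eqn(9)}$$

In particular, $f_a$ is a strictly increasing function of $F$. This weighting by waiting times is familiar from Denrell (2007).

Now take $K=2$, $I_1=\{0,\dots,7\}$ and $|I_2|=1$. Let $p_1(0)=0.93$ and $p_1(i)=0.01$ for $i\ge1$. Consider the reward vector
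$$r_1(i)=0.70-0.02\,i,\qquad r_2=0.69.$$
Let $J^*=[1/\sqrt2,\sqrt3/2]$. For $r$ near this vector put $\ell_i=50(r_1(0)-r_1(i))$ and $y=50(r_1(0)-r_2)$. At the vector itself, $\ell_i=i$ and $y=1/2$.

On $J^*$ we have $0.7<\alpha<0.87$ and $7\lambda>0.93$. So there is an open ball $\mathcal U\subset(1/2,3/4)^9$ around the vector on which the $\ell_i$ are increasing and, for all $\alpha\in J^*$,

$$\sum_ip_1(i)\ell_i<y<\min\{\alpha\ell_1,\lambda\ell_7\},\qquad\alpha\max_i(\ell_{i+1}-\ell_i)<\lambda\ell_7. \qquad\text{Eqn(10)}$$

**Lemma 7:** For every $r\in\mathcal U$, the function $m_2(\cdot,r)$ is strictly increasing on $J^*$.

Proof: By Eqn(10), $\bar r_1>r_2$. So it suffices to show that $F$ is strictly increasing. We have $F(\alpha)=P(S_\alpha<y)$, where $S_\alpha=\alpha\sum_{k\ge0}\lambda^k\ell_{\xi_{1,-k}}$.

The event $S_\alpha<y$ forces $\xi_{1,0}=0$. For $k\ge1$, the weight $\alpha(1-\alpha)^k$ is strictly decreasing on $J^*$. Hence these events increase with α.

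Now take $\alpha'<\alpha<\alpha''$ in $J^*$. By Eqn(10), the intervals $\alpha\ell_i+\lambda[0,\ell_7]$ cover $[0,\ell_7]$. So sequences with $\xi_{1,0}=0$ realize every value of $S_\alpha$ in $[0,\lambda\ell_7]$, including $y$. A sequence with $S_\alpha=y$ has $S_{\alpha''}<y<S_{\alpha'}$. These inequalities persist on a cylinder of positive probability, so $F(\alpha'')>F(\alpha')$. ∎

### 5.2 - Discussion of Results

Here $H_1<0.4$, so $\alpha_+<1/3$. By Theorem 2, for almost every $r\in\mathcal U$ the reward is strictly increasing on $J^*$ and has derivative zero almost everywhere there. Every increase of α within $J^*$ helps, yet the exact gradient at a randomly chosen α is zero.

A monotone function that is differentiable throughout an interval is absolutely continuous there. So $m_2$ fails to be differentiable on a dense subset of $J^*$. The differentiability assumed by Osei Bonsu (2024) therefore fails for a set of bandits of positive measure.

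## 6 - Theorem 3: The critical rates are sharp

*Fix any outcome probabilities, arms $a\ne b$ with $|I_a|\ge2$, and $0<\alpha<\alpha'<1$. There is a nonempty open set of $r$ on which $\alpha_-=\alpha_+=\alpha_{ab}$ and $m_2(\alpha,r)\ne m_2(\alpha',r)$. For almost every $r$ in this set:*

*(i) if $\alpha'<\alpha_{ab}$, the derivative of $m_2$ is nonzero on a subset of $[\alpha,\alpha']$ of positive measure;*

*(ii) if $\alpha>\alpha_{ab}$, then $m_2$ is not absolutely continuous on $[\alpha,\alpha']$.*

Proof: Take any nonconstant $r_a$. The laws of $Y_a(0)$ at α and α′ have different variances. Their distribution functions are continuous, so they differ on an open subinterval of $(\min r_a,\max r_a)$. Choose $x\ne\bar r_a$ in this subinterval.

Let arm $b$ pay the constant $x$, and let the other arms pay distinct constants below $\min r_a$. This vector lies in $\mathcal R$, and $\{a,b\}$ is its only overlapping pair. Eqn(9) gives $m_2(\alpha,r)\ne m_2(\alpha',r)$. By Theorem 1, these properties persist in a neighbourhood.

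An absolutely continuous function whose derivative vanishes almost everywhere is constant. Both claims therefore follow from Theorem 2. Q.E.D.

## 7 - Theorem 4: Nash rates are almost always finite in number, but can form a Cantor set

*(i) For any outcome probabilities and almost every $r\in(0,1)^d$, the set of Nash rates is finite and nonempty.*

*(ii) For all $r$ in a dense $G_\delta$ subset of $\mathcal U$, the Nash rates form a Cantor set in $(1/\sqrt2,\sqrt3/2)$. For every $n$, there is an open dense subset of $\mathcal U$ on which there are at least $n$ Nash rates.*

Proof: Put $g(\alpha,r)=\alpha^2-m_2(\alpha,r)$. Adding a constant to all rewards and initial values changes no action, so

$$g(\alpha,r+x\mathbf 1)=g(\alpha,r)-x. \qquad\text{Eqn(11)}$$

(i) For almost every $r$, the function $g(\cdot,r)$ is continuous and has locally bounded variation. By Banach's indicatrix theorem, it takes almost every value only finitely often on each compact interval. All Nash rates lie in $[\sqrt{\min r},\sqrt{\max r}]$. Eqn(11) and Fubini's theorem along the direction $\mathbf 1$ give finiteness. Theorem 1 gives existence.

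(ii) We adapt the category argument for level sets of nowhere monotone functions (Padmavally, 1953). Call $r\in\mathcal U$ good if $\partial_\alpha m_2=0$ almost everywhere on $J^*$. Good vectors are dense by Section 5.2.

For good $r$, the function $g$ is monotone on no subinterval of $J^*$. It cannot be nonincreasing, since $\partial_\alpha g=2\alpha>0$ almost everywhere. If it were nondecreasing, the increasing function $m_2$ would be Lipschitz there. It would then be constant, contrary to Lemma 7.

Let $I\subset J^*$ be a closed interval with distinct rational endpoints. Let $O_I$ be the set of $r\in\mathcal U$ for which one of the following holds:

- $g(\cdot,r)$ has no zero in $I$;
- $g(\cdot,r)$ has strictly alternating signs at some points $\alpha_1<\alpha_2<\alpha_3$ of $I$.

The set $O_I$ is open by Theorem 1. To see that it is dense, take a good $r$ with a zero in $I$. Arbitrarily near that zero there are $\alpha_1<\alpha_2<\alpha_3$ in $I$ with $g(\alpha_2)$ strictly above both other values or strictly below both. By Eqn(11), an arbitrarily small shift of $r$ makes the three signs alternate.

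By Baire's theorem, $\bigcap_IO_I$ is a dense $G_\delta$ subset of $\mathcal U$. Take $r$ in it. Its Nash rates form a nonempty compact set, which lies in the interior of $J^*$ because the rewards lie in $(1/2,3/4)$. Every $I$ meeting this set contains at least two Nash rates and a point that is not one. So the set is perfect and nowhere dense.

Finally, choose $n$ disjoint intervals $I$ meeting this set. Each contains a sign change of $g$, and these persist near $r$. Q.E.D.

## 8 - Stability Analysis

We now show that at high learning rates the frequencies are typically unchanged by small perturbations of α. Let Λ be the largest value of $|I_a||I_b|$ over overlapping pairs, or $1$ if there are none.

**Corollary 1:** For almost every $r$, the functions $f(\cdot,r)$ and $m_2(\cdot,r)$ are locally constant on an open subset of full measure in $(1-1/\Lambda,1)$.

Proof: Work in a ball $B\subset\mathcal R_0$. Let $\mathcal Z$ be the set of $(\alpha,r)$ for which $Y_a(0)=Y_b(0)$ for some $a\ne b$ and some outcome sequences. It is relatively closed, because the space of sequences is compact.

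For fixed α, group the sequences by their last $n$ outcomes. By Eqn(6), the section of $\mathcal Z$ has measure at most $C\Lambda^n\lambda^n$. This tends to zero when $\alpha>1-1/\Lambda$. By Fubini's theorem, for almost every $r$ the set of such α with $(\alpha,r)\in\mathcal Z$ is null.

At a point outside $\mathcal Z$, all tie densities vanish for large $j$. Lemma 3 then shows that $f$ is constant near that point. ∎

When each arm's outcomes are equally likely, $1-1/\Lambda=\alpha_+$. The tuning curve above $\alpha_+$ is then a devil's staircase unless it is constant, and Theorem 3 shows that nonconstant curves occur.

For example, let each of any number of arms toss a fair coin, with typical payoffs and at least one overlap. The transition is at exactly $\alpha=3/4$, inside the range proposed by Osei Bonsu (2024). For a fair coin against a sure payment, it is at $\alpha=1/2$.

## 9 - Conclusions

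The regularity of the ε-greedy tuning curve is decided by comparing the forgetting rate $\log\frac1{1-\alpha}$ with the joint entropy of two competing arms. Slow forgetting gives an absolutely continuous curve. Fast forgetting gives a continuous curve whose variation is carried by a null set of learning rates. The Nash equation is solvable for every $r\in\mathcal R\cap(0,1)^d$, but it can have arbitrarily many solutions that persist under perturbation of the rewards.

There are three limitations. First, Theorem 2 concerns almost every reward vector, so it does not cover special choices such as arms that all pay 0 or 1. Second, when $\alpha_-<\alpha_+$, we prove only Hölder continuity and bounded variation between these rates. Third, our episodes have one step. With bootstrapping, a Q-value also depends on the order in which other values were updated, and Eqn(4) is no longer available. The critical rate in that setting remains open.

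**Conflicts of Interest**
None declared.

**References**

- Alves, J. F., & Bahsoun, W. (2026). Linear response for skew-product maps with contracting fibres. arXiv:2602.02317.
- Amortila, P., Precup, D., Panangaden, P., & Bellemare, M. G. (2020). A distributional analysis of sampling-based reinforcement learning algorithms. arXiv:2003.12239.
- Bárány, B., Simon, K., Solomyak, B., & Śpiewak, A. (2022). Typical absolute continuity for classes of dynamically defined measures. arXiv:2107.03692.
- Denrell, J. (2007). Adaptive learning and risk taking. *Psychological Review*, 114.
- Denrell, J., & March, J. G. (2001). Adaptation as information restriction: the hot stove effect. *Organization Science*, 12.
- Fu, J. (2026). Linear response for Bernoulli convolutions. arXiv:2604.20883.
- Hochman, M. (2014). On self-similar sets with overlaps and inverse theorems for entropy. *Annals of Mathematics*, 180.
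- Kakade, S., & Langford, J. (2002). Approximately optimal approximate reinforcement learning. *ICML*.
- Kloeckner, B. (2019). Optimal transportation and stationary measures for iterated function systems. arXiv:1909.01655.
- Meyn, S. (2023). Stability of Q-learning through design and optimism. arXiv:2307.02632.
- Nanda, P., & Chen, Z. (2025). A minimal-assumption analysis of Q-learning with time-varying policies. arXiv:2510.16132.
- Niv, Y., Joel, D., Meilijson, I., & Ruppin, E. (2002). Evolution of reinforcement learning in uncertain environments. *Adaptive Behavior*, 10.
- Osei Bonsu, K. (2024). A geometric Nash approach in tuning the learning rate in Q-learning algorithm. arXiv preprint.
- Padmavally, K. (1953). On the roots of equation f(x) = ξ where f(x) is real and continuous in (a,b) but monotonic in no subinterval of (a,b). *Proceedings of the AMS*, 4.
- Peres, Y., & Schlag, W. (2000). Smoothness of projections, Bernoulli convolutions, and the dimension of exceptions. *Duke Mathematical Journal*, 102.
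- Shmerkin, P. (2014). On the exceptional set for absolute continuity of Bernoulli convolutions. *Geometric and Functional Analysis*, 24.
- Shmerkin, P. (2019). On Furstenberg's intersection conjecture, self-similar measures, and the $L^q$ norms of convolutions. *Annals of Mathematics*, 189.
- Singh, R., Chandak, S., Moulines, E., Borkar, V. S., & Bambos, N. (2026). Regret and sample complexity of online Q-learning via concentration of stochastic approximation with time-inhomogeneous Markov chains. arXiv:2602.16274.
- Watkins, C. J. C. H., & Dayan, P. (1992). Q-learning. *Machine Learning*, 8.
- Zhang, Y., & Xie, Q. (2024). Constant stepsize Q-learning: distributional convergence, bias and extrapolation. arXiv:2401.13884.
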